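# Tight Sketching Bounds for Matching Long Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits about a text of length $n$ must be kept to decide whether a pattern of length $m$, given later, occurs in it or has at least $k$ mismatches at every position. For binary strings with $k\le m/4$ and $2m\le n\le e^{m/32}$, the answer at constant error is $\Theta(n/k+\log n)$. This closes the gap left by Bar-Yossef, Jayram, Krauthgamer and Kumar, and we also find the optimal dependence on the error probability. We obtain the leading constant in two cases: growing alphabets, when $k+\log n=o(m)$ and $k\log n=o(n-m)$; and exact binary matching without false negatives, when $\log^2 n=o(m)$ and $m=o(n)$. Finally, for binary strings with $n\ge 2m$ and $k\le m/\log^3 n$, and any fixed $c>1$, separating distance $k$ from distance $ck$ at all positions at once takes $\Theta(n/k)$ bits.

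## 1 Introduction

A text that is too large to store or transmit may still have to be searched. If a small probability of error is acceptable, one can replace it by a randomized summary, or *sketch*, prepared before the pattern is known.

Bar-Yossef, Jayram, Krauthgamer and Kumar [1] studied how short such a sketch can be. Consider a binary text of length $n$ and a pattern of length $m=\Omega(\log n)$, and let $t=n-m+1$. For exact matching with error $\delta$, they proved a lower bound of $t(1-H_2(2\delta))$ bits, which leaves the leading constant open. In approximate matching, the pattern either occurs or has at least $k=\varepsilon m$ mismatches everywhere. Here they proved the bounds $\Omega(n/m)$ and $O(\frac{n}{\varepsilon m}\log n)$, which differ by a factor of $\varepsilon^{-1}\log n$.

**Results.** Our first result gives the leading constant for exact binary matching with one-sided error. If $\log^2 n=o(m)$ and $m=o(n)$, the optimal sketch with a fixed false positive rate $\beta$ has $(1-\beta+o(1))n$ bits. At $\beta=0.1$, for instance, the constant is $0.9$, while the bound of [1] gives about $0.28$. This is proved in Section 3.

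Our main result determines the complexity of approximate matching up to a constant factor, jointly in all four parameters. Suppose the alphabet is binary, $k/m$ is bounded away from $1/2$ from below, and $m\ge C\log n$ for a suitable constant $C$. With $b=\log(1/\delta)$ and $\delta\le1/3$, the optimal size is
$$\Theta\big(\min\{n,\ \log t+b+t\cdot\min(1,b/k)\}\big).$$
For $n\ge 2m$ and constant error this is $\Theta(\frac{n}{\varepsilon m}+\log n)$, so both bounds of [1] improve. The factor $1/\varepsilon$ is necessary. The logarithm is necessary too, but only as an additive term.

If $k+\log n=o(m)$ and $k\log n=o(t)$, we also determine the leading constant for growing alphabets, with one-sided or two-sided error. For binary strings and growing $k$, we determine it within a factor of two. These results appear in Section 4.

Section 5 treats the tolerant problem, which asks to separate distance at most $k$ from distance at least $ck$. A remark in [1] gives $O(\frac nk\log n)$ bits for $c=2$. For binary strings and every fixed $c>1$ we achieve $O(\frac nk+\frac nm\log^3 n)$ bits, and we classify all positions simultaneously. This is optimal when $n\ge2m$ and $k\le m/\log^3 n$.

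**Techniques.** The logarithmic factor in [1] comes from a union bound over positions, and we avoid it in two ways.

The first is to let each pattern select one of its own substrings, omitting only $k-1$ symbols, as a *key*. We arrange that the windows of any text select only about $t/k$ distinct keys. A single query to a membership filter then replaces the search over positions.

The second is a structural lemma. Outside a few exceptional regions, two windows that nearly agree away from their ends agree even more closely at their ends. Testing the ends of one candidate window therefore settles all the others.

For the lower bounds we refine the chain rule argument of [1]. We expose the text in blocks and charge each block the divergence between Bob's behavior on the true block and on a fresh one.

**Related work.** We know of no improvement to the bounds of [1] in this model. Sampling algorithms for related gap problems appear in [2, 5]. In streaming algorithms [5, 6, 20] the pattern precedes the text, and in the encodings of [6, 14] the sender knows both strings.

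Our key selection builds on minimizers [18, 19]. Reducing a minimizer's position modulo the desired spacing is the idea of Groot Koerkamp and Pibiri [11]. We need a guarantee for every text, so we treat periodic regions separately, as is done for synchronizing sets [13]. Minimizers have been used in indexes that retain the text [10], and together with Bloom filters in genomic software [8].

Membership filters go back to [3, 4], and their exact cost under two-sided error is due to Guo and Li [12]. The potential in our structural lemma is the exponential weighting familiar from online prediction [16].

## 2 Preliminaries

### 2.1 Communication complexity

Alice holds the text and sends Bob one message of a fixed length, called the sketch size. Bob holds the pattern and gives the answer. They share unlimited randomness, independent of the inputs, and running time is not restricted.

A protocol has *error* $(\alpha,\beta)$ if it rejects each yes-instance with probability at most $\alpha$ and accepts each no-instance with probability at most $\beta$. Alice *gives up* by sending a reserved message on which Bob accepts. This never causes a false negative.

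We use one known lower bound. If Alice holds $a\in[0,t)$ and Bob holds $j\in[0,t)$, then deciding whether $a\le j$ with error $1/3$ requires a message of $\Omega(\log t)$ bits [17].

### 2.2 Pattern matching problems

Strings are over an alphabet $\Sigma$ of size $q\ge2$ and are indexed from zero. The *windows* of $x\in\Sigma^n$ are $x^i=x[i,i+m)$ for $0\le i<t=n-m+1$. Alignments that overhang the text are not counted.

Let $1\le k\le m$ be an integer. A pair $(x,y)$ with $y\in\Sigma^m$ is a *yes-instance* if $y$ is a window of $x$. It is a *no-instance* if the Hamming distance $\mathrm{HD}(x^i,y)$ is at least $k$ for all $i$. Exact matching is the case $k=1$. We write $S_q(n,m,k;\alpha,\beta)$ for the least sketch size with error $(\alpha,\beta)$.

**Fact 1.** *Take two windows at different positions of a uniformly random string, and replace any fixed set of symbols in a copy of the first by fresh uniform symbols. The distance from this copy to the second window has law $\mathrm{Bin}(m,1-1/q)$.*

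*Proof.* Join two random symbols by an edge if they are compared. Before the replacement this graph is a disjoint union of paths. Moving the end of an edge to a new vertex creates no cycle. In a forest of independent uniform symbols, the mismatch indicators of the edges are independent. ∎

**Notation.** We write $\log$ for the binary logarithm and $H_2$ for binary entropy. We set
$$D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v},\qquad \tau_q(r,k)=\Pr[\mathrm{Bin}(r,1-1/q)<k].$$
For $u\ge v$, the divergence $D(u\|v)$ increases in $u$ and decreases in $v$. See [7] for the facts from information theory that we use. All $o(\cdot)$ terms refer to $n\to\infty$.

## 3 Exact pattern matching

### 3.1 Upper bounds

We start with the structural lemma, in the generality needed for Section 5. Given an integer $\Delta\ge1$, a *batch* consists of the windows starting in $[a,a+\Delta)$, where $a$ is a multiple of $\Delta$. The two *ends* of a window are its first $\Delta$ and its last $\Delta$ symbols. The rest is its *core*.

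**Lemma 1.** *Fix $0<\eta<1$. Let $k\ge1$ and $4\Delta\le m\le n$. In any text, one can declare $O_\eta(\frac nm\log n)$ batches unstable so that the following holds. If two windows from stable batches have cores within distance $6k$, then their left ends are within distance $\eta k$, and so are their right ends.*

*Proof.* Pad $x$ to a length $n'<2n$ divisible by $\Delta$, and read it cyclically. For a string $v$, define
$$Z(v)=\sum_{o\in\mathbb Z_{n'}}\exp\big(-\mathrm{HD}(v,x[o,o+|v|))/k\big).$$
If $v$ occurs in $x$, then $1\le Z(v)\le n'$. If $u$ is a substring of $v$, then $Z(v)\le Z(u)$, by comparing terms after a shift of the index.

*Choosing the unstable batches.* Let $F(w)=\sum_a\ln Z(x[a,a+w))$, where $a$ runs over the multiples of $\Delta$ in $\mathbb Z_{n'}$. Then $0\le F(w)\le (n'/\Delta)\ln n'$.

Put $J=\lfloor m/(4\Delta)\rfloor\ge m/(8\Delta)$. By telescoping, some $w\in\{0,4\Delta,\dots,4(J-1)\Delta\}$ satisfies
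$$\sum_a\ln\frac{Z(x[a+2\Delta,\,a+2\Delta+w))}{Z(x[a,\,a+4\Delta+w))}=F(w)-F(w+4\Delta)\le\frac{8n'\ln n'}{m}.$$
Every summand is nonnegative. Declare the batch at $a$ unstable if its summand exceeds $\theta=e^{-13}(1-e^{-\eta/2})$. There are $O_\eta(\frac nm\log n)$ such batches.

*Comparing left ends.* Let window $i$ belong to the stable batch at $a$. Let $f$ be its left end, and let $u=x[i+\Delta,i+2\Delta+w)$. Since $w\le m-4\Delta$, the string $u$ lies in the core. Also, $u$ contains the string in the numerator above, and $fu$ is contained in the string in the denominator. Hence $Z(fu)\ge e^{-\theta}Z(u)$.

Let $\pi$ be the distribution on $o$ proportional to the terms of $Z(u)$. Then
$$\mathbb E_{o\sim\pi}\exp\big(-\mathrm{HD}(f,x[o-\Delta,o))/k\big)=\frac{Z(fu)}{Z(u)}\ge1-\theta .$$
By Markov's inequality, the event $\mathrm{HD}(f,x[o-\Delta,o))>\eta k/2$ has $\pi$-probability at most $e^{-13}$.

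Define $f',u',\pi'$ in the same way for the second window. Since $\mathrm{HD}(u,u')\le6k$, we have $\pi\le e^{12}\pi'$ pointwise. The two exceptional events therefore have total $\pi$-probability at most $(1+e^{12})e^{-13}<1$. So some string $x[o-\Delta,o)$ is within $\eta k/2$ of both $f$ and $f'$, and $\mathrm{HD}(f,f')\le\eta k$.

The argument does not depend on the origin of the grid of batches. We may thus apply it to the reversed text to handle right ends, and take the union of the two sets of unstable batches. ∎

We call a window stable if its batch is stable.

**Proposition 1.** *Fix $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1$. If $\log^2n=o(m)$ and $m=o(n)$, then $S_2(n,m,1;\alpha,\beta)\le(1-\alpha-\beta+o(1))n$.*

*Proof.* Apply Lemma 1 with $k=1$, $\eta=1/2$ and $\Delta=\lfloor\sqrt m\rfloor$. The players share a random function $h$ from $\Delta$-bit strings to $\lceil3\log n\rceil$ bits. They also share a uniformly placed cyclic interval of $E=\lfloor(\alpha+\beta)m\rfloor-3\Delta$ residues modulo $m$. A text position is *erased* if its residue lies in this interval.

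Alice gives up if $h$ is not injective on the length-$\Delta$ substrings of $x$. This has probability at most $1/n$. Otherwise she sends:

- the hash of every block $x[j\Delta,(j+1)\Delta)$;
- the list of unstable batches and, for each, the at most $4\Delta$ symbols in the ends of its windows;
- all symbols that are not erased.

The size is
$$n-\lfloor n/m\rfloor E+O\Big(\frac n\Delta\log n+\frac nm(\Delta+\log n)\log n\Big)=(1-\alpha-\beta+o(1))n.$$

Bob calls a window *live* if every block inside it has the same hash as the corresponding part of $y$. He accepts if some live unstable window has the same ends as $y$. Otherwise he takes the first live stable window $i^*$, rejecting if there is none. If no position in its ends is erased, he accepts exactly when these ends agree with $y$. If one is erased, he accepts with probability $\beta/(\alpha+\beta)$.

Suppose that every live window has the same core as $y$. On a yes-instance this always holds unless Alice gave up, since the parts of $y$ are substrings of $x$. On any instance it fails with probability at most $t/n^3$. When it holds, Lemma 1 shows that all live stable windows are identical. Bob can then err only because of an erasure.

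The index $i^*$ is independent of the erasures, and the positions in its ends form one cyclic interval of $2\Delta$ residues. An erasure thus affects it with probability at most $(E+2\Delta)/m\le\alpha+\beta-\Delta/m$. The false negative probability is at most $\alpha$. The false positive probability is at most $\beta-\beta\Delta/m+2/n$, which is at most $\beta$ for large $n$. ∎

### 3.2 Lower bounds

Without false negatives, Proposition 1 has the optimal constant.

**Theorem 1.** *Fix $0<\beta<1$. If $\log^2n=o(m)$ and $m=o(n)$, then*
$$S_2(n,m,1;0,\beta)=(1-\beta+o(1))\,n.$$

*Proof.* Only the lower bound remains. Let $X$ be a uniform text, $R$ all the randomness of the protocol, and $M$ the sketch.

Fix $m-1\le j<n$ and put $U=X[j-m+1,j)$. By Fact 1, appending a fresh bit to $U$ produces one of the other windows with probability at most $t2^{-m}$. Given $X$, the fresh bit differs from $X_j$ with probability $1/2$. So $U$ followed by $1-X_j$ occurs in $X$ with probability at most $2t2^{-m}$.

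It follows that Bob accepts both $U0$ and $U1$ with probability at most $\beta+2t2^{-m}$. This event is determined by $(M,R,U)$. Outside it, these variables determine $X_j$, because the true window is always accepted. Thus $H(X_j\mid M,R,X[0,j))\le\beta+2t2^{-m}$. By the chain rule, the sketch size is at least
$$I(X;M\mid R)\ge t(1-\beta-2t2^{-m})=(1-\beta-o(1))n. \qquad ∎$$

## 4 Approximate pattern matching

### 4.1 Upper bounds

A map $\phi:\Sigma^m\to[0,k)$ assigns to each $y$ the *key* $y[\phi(y),\phi(y)+m-k+1)$. We choose $\phi$ independently of the text, so Bob can evaluate it himself.

**Lemma 2.** *Let $m\ge5$ and $w=\lfloor m/5\rfloor$. There is a distribution over maps $\phi$ such that, for every text, the windows have at most $t/k+2Q$ distinct keys, where $Q\ge0$ is a random variable with $\mathbb E Q\le8\lceil t/w\rceil$.*

*Proof.* We define an *anchor* $a(y)$ and set $\phi(y)=a(y)\bmod k$. Call $y[w,m-w)$ the *middle* of $y$. Call $y$ *periodic* if its middle has a period at most $w$.

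Suppose $y$ is not periodic. Then the $w$ strings $y[j,j+m-w+1)$, for $0\le j<w$, are distinct. Indeed, equality at $j<j'$ would give period $j'-j$ to an interval containing the middle. Let $a(y)$ be the index of the smallest of these strings in a shared uniformly random order on $\Sigma^{m-w+1}$.

Suppose $y$ is periodic, and let $p$ be the least period of its middle. Let $[u,v)$ be the maximal interval of $y$ with period $p$ that contains the middle.

- If $v<m$, set $a(y)=v$.
- If $v=m$ and $u>0$, set $a(y)=u$.
- Otherwise, let $a(y)$ be the $a\in[0,p)$ for which $y[a,a+p)$ is lexicographically least. These $p$ rotations are distinct because $p$ is minimal.

Write $A_i=i+a(x^i)$ for the anchor's position in the text. A *run* is an interval of windows on which $A_i$ is constant. The key of $x^i$ starts at the unique position of $[i,i+k)$ congruent to $A_i$ modulo $k$. A run of $s$ windows therefore has at most $\lceil(s+k-1)/k\rceil\le s/k+2$ keys.

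Split the windows into $\lceil t/w\rceil$ groups of at most $w$ consecutive windows. We show that, after discarding some repeated windows, each group splits into at most eight runs in expectation. Taking $Q$ to be the total number of runs then proves the lemma.

*Periodic windows.* Two middles in a group overlap in at least $2w$ positions. Suppose their least periods are $p,p'\le w$. By the theorem of Fine and Wilf [9], a string of length at least $p+p'$ with both periods also has period $\gcd(p,p')$. The overlap contains a full period of each middle, so both middles have period $\gcd(p,p')$. Hence $p=p'$, and the two middles lie in the same maximal interval $[U,V)$ of $x$ with period $p$.

Thus the periodic windows of the group, if any, are exactly those whose middles lie in $[U,V)$. They form an interval, which we divide into three parts.

- Those with $i+m>V$ have $A_i=V$.
- Those with $i+m\le V$ and $i<U$ have $A_i=U$.
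- The others lie inside $[U,V)$ and repeat with period $p$, so we keep only the first $p$. For these, $A_i$ is the first position from $i$ onward in a fixed residue class modulo $p$. They form at most two runs.

This gives at most four runs.

*Other windows.* These form at most two intervals. Suppose that $i$ and $i+1$ are both nonperiodic and $A_i\ne A_{i+1}$. Then $a(x^i)=0$ or $a(x^{i+1})=w-1$, since otherwise both minima lie among the strings the two windows share. This has probability at most $2/w$. The expected number of such changes in the group is at most two, so these windows form at most four runs in expectation. ∎

We store the keys in a filter. The rate in the next lemma is known [12], and we include a short proof of the version we need.

**Lemma 3.** *Let $N\ge1$, $0\le\alpha<1$, $0<\beta<1$ and $0<\zeta\le1/4$, and put $r=\lceil(1-\alpha)N\rceil$. A set of at most $N$ strings has a sketch of*
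$$N\,D(r/N\,\|\,\beta)+O(\log N+\log\log(1/\zeta))$$
*bits that accepts each member with probability at least $1-\alpha$ and each nonmember with probability at most $\beta+\zeta$.*

*Proof.* Pad the set to size $N$ with dummy elements that are never queried. The players share $J$ independent random functions, each accepting every element independently with probability $\beta$. A function is *good* if it accepts exactly $r$ members. This has probability
$$P=\binom Nr\beta^r(1-\beta)^{N-r}\ge\frac{2^{-ND(r/N\|\beta)}}{N+1}.$$

Take $J=\lceil\ln(1/\zeta)/P\rceil$. Alice names the first good function, and Bob evaluates it. If there is none she gives up, which has probability at most $\zeta$. By symmetry, the chosen function accepts each member with probability $r/N$. Its values on nonmembers are independent of the choice. ∎

**Proposition 2.** *The following hold over every alphabet.*

*(a) For $0<\delta\le1/3$ and $b=\log(1/\delta)$, we have $S_q(n,m,k;0,\delta)=O(\log t+b+tb/k)$.*

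*(b) Fix $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1$. If $k=o(m)$ and $k\log n=o(t)$, then $S_q(n,m,k;\alpha,\beta)\le(1+o(1))\,D(1-\alpha\|\beta)\,t/k$.*

*Proof.* Call window $i$ *inner* if $k-1\le i\le t-k$. Alice stores the keys of the inner windows using Lemma 3, and Bob queries the key of $y$. Suppose that $y$ has the same key as an inner window $x^i$. Then $i'=i+\phi(x^i)-\phi(y)$ lies in $[0,t)$, and $y$ agrees with $x^{i'}$ in at least $m-k+1$ positions. So on a no-instance Bob queries a nonmember.

The remaining windows are covered by at most two intervals $[a,a+s)\subseteq[0,t)$ with $s\le k$. For each interval, Alice sends a random hash of $\lceil\log(2t/\zeta)\rceil$ bits of the common substring $x[a+s-1,a+m)$. Bob compares it with the hashes of the $s$ substrings of $y$ of that length. A true equality puts $y$ within distance $s-1<k$ of a window. These tests therefore accept a no-instance with total probability at most $\zeta$, and they always accept the windows in the two intervals.

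Bob accepts if the filter or one of these tests accepts. It remains to set the parameters.

For (a), let $\zeta=\delta/4$ and $N=\lceil t/k\rceil+32\lceil t/w\rceil=O(t/k+1)$. By Lemma 2, a random $\phi$ gives at most $N$ keys with probability at least $1/2$. Alice names the first suitable map among $\lceil\log(1/\zeta)\rceil$ shared ones, and gives up if there is none. She uses an independent filter with $\alpha=0$ and $\beta=\zeta$. The false positive probability is at most $4\zeta$, and the size is $O(Nb+\log t)$. If $m<5$, she stores the windows themselves in the filter, using $O(tb)=O(tb/k)$ bits.

For (b), fix a small constant $\zeta<\beta/4$ and use a single map $\phi$. Let
$$N=\big\lceil t/k+16\lceil t/w\rceil/\zeta\big\rceil=(1+o(1))\,t/k.$$
Alice gives up if there are more than $N$ keys, which has probability at most $\zeta$. Otherwise she uses Lemma 3 with parameters $\alpha$ and $\beta-3\zeta$. The protocol has error $(\alpha,\beta)$ and size $(1+o(1))D(1-\alpha\|\beta-3\zeta)\,t/k$. Now let $\zeta\to0$. ∎

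### 4.2 Lower bounds

Both theorems of this section rest on the following inequality.

**Lemma 4.** *Let $1\le B\le m$ and $\rho=\tau_q(B,k)+t\,\tau_q(m,k)$. If $\beta+\rho\le1-\alpha$, then*
$$S_q(n,m,k;\alpha,\beta)\ge\lceil t/B\rceil\cdot D(1-\alpha\,\|\,\beta+\rho).$$

*Proof.* Let $X$ be a uniform text, $R$ the randomness, and $M$ the sketch. For each of the $\lceil t/B\rceil$ indices $i=0,B,2B,\dots$ below $t$, put
$$P_i=X[0,i+m-B),\qquad V_i=X[i+m-B,i+m).$$
Let $V'$ be a fresh uniform string of length $B$. The divergence between the laws of $(R,P_i,M,V_i)$ and $(R,P_i,M,V')$ equals $I(V_i;R,P_i,M)=I(V_i;M\mid R,P_i)$.

Given either tuple, run Bob on the last $m-B$ symbols of $P_i$ followed by the tuple's final entry. In the first case the pattern is $X^i$, so he accepts with probability at least $1-\alpha$.

In the second case, the pattern is at distance less than $k$ from $X^i$ with probability $\tau_q(B,k)$. For each other window, the corresponding probability is $\tau_q(m,k)$, by Fact 1. The instance is independent of $R$, so Bob accepts with probability at most $\beta+\rho$.

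Data processing gives $I(V_i;M\mid R,P_i)\ge D(1-\alpha\|\beta+\rho)$. Since $P_{i+B}=P_iV_i$, the chain rule bounds the sum of the left sides by $H(M)$. ∎

**Theorem 2.** *Fix $0<\gamma<1/2$. Let $1\le k\le(\frac12-\gamma)m$, $m\le n\le e^{\gamma^2m/2}$ and $0<\delta\le1/3$, and put $b=\log(1/\delta)$. Then both $S_2(n,m,k;\delta,\delta)$ and $S_2(n,m,k;0,\delta)$ are*
$$\Theta\big(\min\{n,\ \log t+b+t\cdot\min(1,b/k)\}\big),$$
*with constants depending only on $\gamma$.*

*Proof.* We prove the upper bound for one-sided error and the lower bound for two-sided error.

Sending the text costs $n$ bits, and Proposition 2(a) covers the case $b\le k$. For $b>k$ we need a sketch of $O(t+b)$ bits. If $t>m$, then $n<2t$. Otherwise, much as in [1], Alice sends the first and last $t-1$ symbols and a $\lceil\log(t/\delta)\rceil$-bit hash of $x[t-1,m)$. Bob then tests every window.

For the lower bound we may assume that $m$ is large in terms of $\gamma$. Otherwise $n$ is bounded, and one bit is needed to distinguish the texts $0^n$ and $1^n$. Hoeffding's inequality gives $\tau_2(m,k)\le e^{-2\gamma^2m}$.

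*The terms involving $b$.* Put
$$b'=\min(b,\gamma^2m),\qquad \delta'=2^{-b'}\in[\delta,1/3],\qquad B=\min(m,\ 4k+\lceil8b'\rceil+24).$$
We have $t\,\tau_2(m,k)\le e^{-3\gamma^2m/2}\le\delta'/8$. If $B=m$, this also bounds $\tau_2(B,k)$. If $B<m$, then $B\ge4k$, and so $\tau_2(B,k)\le e^{-B/8}\le\delta'/8$. Thus $\rho\le\delta'/4$. Moreover,
$$D(1-\delta'\,\|\,5\delta'/4)\ge\max\Big\{D\big(\tfrac23\big\|\tfrac5{12}\big),\ \tfrac23\log\tfrac4{5\delta'}-1\Big\}=\Omega(b').$$
Lemma 4 now gives the lower bound $\Omega(b'+tb'/(k+b'))$. If $b'=b$, this is $\Omega(b+t\min(1,b/k))$. If $b'=\gamma^2m$, it is $\Omega(m+t)=\Omega(n)$.

*The term $\log t$.* A string of length $n+t-1$ has $2t-1$ windows of length $m$. Since $2t^2e^{-2\gamma^2m}<1$, Fact 1 and a union bound give such a string $z$ whose windows are pairwise at distance at least $k$.

Given $a,j\in[0,t)$, let Alice use the text $z[a,a+n)$ and let Bob use the pattern $z[j,j+m)$. This is a yes-instance if $a\le j$ and a no-instance otherwise. The bound quoted in Section 2.1 gives $\Omega(\log t)$. The larger of the two lower bounds has the claimed order. ∎

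A more careful choice of the block length gives the leading constant.

**Theorem 3.** *Fix $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1$. Suppose that $k+\log n=o(m)$, $k\log n=o(t)$ and $kq\to\infty$. Then*
$$1-\frac1q-o(1)\ \le\ \frac{S_q(n,m,k;\alpha,\beta)}{D(1-\alpha\|\beta)\cdot t/k}\ \le\ 1+o(1).$$
*In particular, if $q\to\infty$, the ratio tends to $1$. This includes exact matching.*

*Proof.* The upper bound is Proposition 2(b). For the lower bound, fix $0<\eta<1$ and take $B=\lfloor(1+\eta)kq/(q-1)\rfloor$. Then $k\le B\le4k\le m$ for large $n$.

The variable $\mathrm{Bin}(B,1-1/q)$ has mean at least $(1+\eta)k-1$ and variance at most $4k/q$. If $\eta k\ge2$, Chebyshev's inequality gives $\tau_q(B,k)\le16/(\eta^2kq)$. If $\eta k<2$, a union bound over the first $k$ trials gives $\tau_q(B,k)\le k/q\le4/(\eta^2kq)$.

Also $t\,\tau_q(m,k)\le ne^{-m/8}=o(1)$. Hence $\rho=o(1)$. Apply Lemma 4 and let $\eta\to0$. ∎

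## 5 Tolerant pattern matching

A single mismatch may change the key of a pattern, so the sketch of Section 4 does not find approximate occurrences. For this task we return to Lemma 1.

**Theorem 4.** *Fix $c>1$, and let $1\le k\le m\le n$ with $n\ge2$. Binary texts have a sketch of $O_c(\frac nk+\frac nm\log^3n)$ bits with the following property. For each pattern $y$, with probability at least $2/3$, Bob outputs a set that contains every $i$ with $\mathrm{HD}(x^i,y)\le k$ and no $i$ with $\mathrm{HD}(x^i,y)\ge ck$.*

*If $n$ is sufficiently large, $n\ge2m$ and $k\le m/\log^3n$, the optimal size for this task is $\Theta_c(n/k)$.*

*Proof.* Such a sketch solves approximate matching with gap $\lceil ck\rceil$. The lower bound therefore follows from Theorem 2 with $\gamma=1/4$.

For the upper bound we may assume $c\le2$. Put
$$\eta=(c-1)/12,\qquad \Delta=\lceil k\log n\rceil,\qquad g=\lceil\eta k\rceil,$$
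and write $\bar d=\min(d,3k)$ for a truncated distance. If $m\ge4\Delta$, choose the unstable batches by Lemma 1. Otherwise declare all $O(n/m)$ batches unstable. Alice sends their list.

*Checkpoints.* Every multiple of $\Delta$ in $[0,n]$ is a checkpoint. So is every multiple of $g$ in $[0,n]$ that lies within distance $g$ of $i$ or $i+m$ for an unstable window $i$. An unstable batch adds $O(\log n)$ checkpoints, so there are $O(n/\Delta+\frac nm\log^2n)$ in all.

Cut window $i$ at the first and last checkpoints of $[i,i+m]$ into a *head*, a *body* and a *tail*. For an unstable window, the head and tail are shorter than $\eta k$. For a stable window, they lie within its ends, and the body contains its core. Bob estimates the truncated distance of each part from the corresponding part of $y$.

*Bodies.* We use the parity test of [15]. Let $r\in\{0,1\}^n$ be a shared vector whose entries are independently $1$ with probability $1/(4k)$. For each checkpoint $a$, Alice sends $\sum_{j<a}r_jx_j\bmod2$. By subtraction, Bob obtains the parity of every body. If a body is at distance $d$ from its part of $y$, their parities differ with probability
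$$\psi(d)=\tfrac12\big(1-(1-\tfrac1{2k})^d\big).$$

The function $\psi$ is increasing, and its derivative is at least $1/(32k)$ on $[0,3k]$. With $O(\eta^{-2}\log n)$ independent vectors, Bob estimates $\psi(d)$ within $\eta/32$ for all windows, with probability at least $0.9$. He caps each estimate at $\psi(3k)$ and inverts $\psi$, obtaining $\bar d$ within $\eta k$. Condition on this event.

Call a window *live* if its body estimate is at most $2k$. Every window within distance $k$ of $y$ is live, and every live window has body distance less than $3k$. Two live stable windows thus have cores within distance $6k$, and Lemma 1 applies to them.

*Heads and tails.* For an unstable window Bob uses the estimate zero, which has error at most $\eta k$.

For the stable windows, the players use fresh randomness to sample each text position independently with probability $p=\min(1,100/(\eta^2k))$. Alice sends the sampled bits. If there are more than $10pn$, we count the protocol as failed. This has probability at most $0.1$.

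Let $i^*$ be the first live stable window, if there is one. Its choice does not depend on the sample. For $u\le\Delta$, let $d(u)=\mathrm{HD}(x^{i^*}[0,u),y[0,u))$. Let $\hat d(u)$ be the number of these mismatches that are sampled, divided by $p$.

Apply Kolmogorov's maximal inequality to the first $\min(3k,d(\Delta))$ mismatches. Except with probability at most $3k(1-p)/(p\eta^2k^2)\le0.03$, we have $|\hat d(u)-d(u)|\le\eta k$ whenever $d(u)\le3k$. Since $\hat d$ is nondecreasing, it follows that $\min(\hat d(u),3k)$ is within $\eta k$ of $\bar d(u)$ for every $u\le\Delta$.

Bob uses this value for every live stable window whose head has length $u$. By Lemma 1, its error is at most $2\eta k$. He treats tails symmetrically.

*The decision.* With probability at least $1-0.1-0.1-0.06>2/3$, all these estimates are accurate. For each live window, their sum is then within $5\eta k$ of the sum of its three truncated distances. The latter sum is at most $k$ if $\mathrm{HD}(x^i,y)\le k$. It is at least $ck=k+12\eta k$ if $\mathrm{HD}(x^i,y)\ge ck$. Bob outputs the live windows whose estimates sum to at most $k+6\eta k$.

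The sample costs $O(n/k)$ bits. Each checkpoint and each listed batch costs $O(\log n)$ bits. The total is $O(\frac nk+\frac nm\log^3n)$. ∎

**Remark.** For binary strings, we have not determined the leading constant under two-sided error or for $k>1$. Theorem 4 also does not settle the tolerant problem for $k>m/\log^3n$.
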